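\documentclass[11pt,a4paper,onecolumn]{article}
\usepackage[left=1.6cm,right=1.6cm,top=1.6cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}

\newcommand{\mA}{{\bm A}}
\newcommand{\mL}{{\bm L}}
\newcommand{\vx}{{\bm x}}
\newcommand{\vb}{{\bm b}}
\newcommand{\bZ}{{\bm Z}}
\newcommand{\one}{{\bm 1}}
\newcommand{\at}{\widetilde{\bm a}}
\newcommand{\xt}{\widetilde{\bm x}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\sL}{\mathsf L}
\newcommand{\sE}{\mathsf E}
\newcommand{\sJ}{\mathsf J}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mr}{\operatorname{mr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\lams}{\lambda_\star}
\newcommand{\lamb}{\bar\lambda}
\newcommand{\lbest}{\lambda_{\rm best}}
\newcommand{\lmin}{\lambda_{\min}}

\newtheorem{theorem}{Theorem}
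\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\huge Optimal Row Placement in Quantum Network Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum network flow of Jiang, Ren, Wang and Shi solves a linear equation by pumping one row at each node and swapping neighboring registers. We ask how fast it converges when the rows are placed on the nodes in the best way. For uniquely solvable equations with $m$ unknowns, the answer is governed by a scalar fixed-point equation that sees the graph at the scale of $m$ nodes. If the equation is sufficiently overdetermined and its row leverages are comparable, then on every connected unit-weight graph some placement reaches any fixed fraction, below one, of the limiting rate at a swap gain of $O(m)$ times the pumping rate. This gain does not depend on the network size or the algebraic connectivity. We also prove an upper bound on the rate of every placement on every weighted graph. For nearly isotropic rows with equal pumping rates, many unknowns, and many rows per unknown, the bound is attained within a factor $1-\varepsilon$ after a constant change of scale. On tori of dimension at least two, this gives the optimal rate and the optimal swap budget of such equations with their exact leading constants. The placements are shown to exist by Kadison--Singer methods. Random placements can have a rate that tends to zero as the network grows.
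\end{abstract}

\section{Introduction}

Distributed solvers for linear equations assign rows to nodes and combine local constraints with agreement between neighbors \citep{MLM,SAH}. \citet{JRWS} recently gave a quantum solver of this kind, built from local pumping and swaps. As the swap gain $K$ grows, its marginal convergence rate increases to a limit $\lamb$ that does not depend on the graph. They guarantee half of this limit when $K\ge2\gamma/\lambda_2$, where $\gamma$ is the largest pumping rate and $\lambda_2$ is the algebraic connectivity. On a ring of $N$ nodes, this gain is of order $\gamma N^2$.

Their analysis keeps the assignment of rows to nodes fixed. The assignment does enter their large-gain correction, and sampled assignments on a twelve-node path change the required swap budget by a factor close to twelve. It is therefore natural to ask what rate the best of the $N!$ placements achieves, and which property of the graph then limits it.

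Earlier work treats related questions. \citet{Cao} bound the rate of a classical solver in terms of the topology and the equation. In decentralized learning, \citet{Dandi} and \citet{LeBars} adapt the communication weights to a given data assignment. Closest in spirit is the work of \citet{Vogels}, who replace the spectral gap by an effective number of neighbors and derive a self-consistent rate equation for isotropic quadratics. Their nodes draw fresh samples from a common distribution at every step. Here each node keeps one row permanently, so a single poorly supplied region can determine the rate.

We attach to each node an efficiency, defined by a fixed-point equation that involves no row directions. Its form is familiar from effective-medium theory \citep{Soven} and from capacity formulas for many small obstacles \citep{Kac,RT}. We show that it governs the optimum over placements. For equations with a unique solution, there are three contributions.

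\begin{itemize}
\item On every connected weighted graph, and for equations that are sufficiently overdetermined relative to their largest row leverage, we find a placement whose generator dominates a homogenized one. On unit-weight graphs, the gain needed to approach $\lamb$ depends only on the pumping rate and the normalized leverage. The proof extends the theorem of \citet{MSS} from independent choices to permutations.

\item We bound the rate of every placement on every connected weighted graph. For large, nearly isotropic, strongly overdetermined equations with equal pumping rates, we prove a lower bound with the same leading constant. The two bounds evaluate the efficiencies at different constant multiples of the number $m$ of unknowns.

\item For those equations on $D$-dimensional tori with $D\ge2$, the two bounds coincide asymptotically. The optimal rate is $(1+o(1))\lamb K/(K+\gamma g_D)$, where $g_2=(\log m)/(4\pi)$ and $g_D$ is the lattice Green constant for $D\ge3$. We also find the smallest swap budget over placements and edge rates together.
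\end{itemize}

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\succeq$ for the semidefinite order. Inner products of node-indexed tuples are summed over nodes, and $N\times N$ matrices act on the node index. The vectors $e_k$ form the standard basis. Logarithms are natural.

\section{Problem Setup and Node Efficiencies}

\subsection{Network Flow and Row Placement}

Throughout, $\mA\vx=\vb$ has $N\ge2$ nonzero rows, $m$ unknowns, and a unique solution $\vx^\star$. Let $\at_i^\dagger$ be the normalized $i$th row of $[\mA,-\vb]$, and let $\Pi_i=\at_i\at_i^\dagger$. The vectors $\at_i$ span the $m$-dimensional space $\cH=\xt^\perp$, where $\xt$ is the unit vector along $(\vx^\star,1)$. Row $i$ has a pumping rate $\gamma_i>0$, and $\gamma=\max_i\gamma_i$. On the space $\cV_0$ of traceless Hermitian operators on $\mathbb C^{m+1}$, its dissipation operator is
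\[
P_i(Z)=\gamma_i\Bigl[\tfrac12(\Pi_iZ+Z\Pi_i)-(\at_i^\dagger Z\at_i)\frac{I-\Pi_i}{m}\Bigr].
\]
This operator is symmetric, with quadratic form
\begin{equation}
\langle Z,P_i(Z)\rangle=\gamma_i\|Z\at_i\|^2+\frac{\gamma_i}{m}(\at_i^\dagger Z\at_i)^2.
\label{eq:form}
\end{equation}

The network is a connected undirected graph on $N$ nodes, with edge weights $a_{jk}$ and Laplacian $\mL$. A \emph{placement} is a permutation $\pi$ that puts row $\pi(k)$, with its pumping rate, at node $k$. \citet{JRWS} show that the errors $X_k=\rho_k-\xt\xt^\dagger$ of the node states obey
\[
\dot{\bm X}=-M_K^\pi(\bm X),\qquad
M_K^\pi=K\mL\otimes\id+\diag(P_{\pi(1)},\ldots,P_{\pi(N)}).
\]
We study the rates
\[
\lams(K,\pi)=\lmin(M_K^\pi),\qquad \lbest(K)=\max_\pi\lams(K,\pi).
\]
By their Theorem~1, the infidelity of the joint network state is at most $\sqrt2Ne^{-\lams t}$. By their Theorem~2, $\lams(K,\pi)$ increases with $K$ to $\lamb=\lmin(\bar P)$, where $\bar P=N^{-1}\sum_iP_i$.

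Let $Q=\sum_i\gamma_i\Pi_i$, with pseudoinverse $Q^+$ and smallest positive eigenvalue $\mu$. The normalized leverage and the conditioning of the equation are
\[
\nu=N\max_i\gamma_i\,\at_i^\dagger Q^+\at_i,\qquad \chi=\frac{N\gamma}{m\mu}.
\]
The leverages $\gamma_i\at_i^\dagger Q^+\at_i$ sum to $m$, so $m\le\nu\le\chi m$. Comparable leverages give $\nu=O(m)$, whatever the conditioning. We also have
\begin{equation}
\frac{\gamma}{\chi m(m+1)}\le\lamb\le\frac{\gamma}{m^2}.
\label{eq:lamb}
\end{equation}
The lower bound is in \citet[Theorem~2]{JRWS}. The upper bound follows from \eqref{eq:form} with $Z=I_\cH-m\xt\xt^\dagger$, where $I_\cH$ projects onto $\cH$.

\subsection{Node Efficiencies}

A register that returns to a node meets a constraint it has already seen. We discount for these returns by a factor $\theta_k$. For a scale $0<r<N$, define the \emph{efficiencies} by
\begin{equation}
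\theta_k=\frac{1}{1+\gamma\bigl[(K\mL+\gamma\Theta/r)^{-1}\bigr]_{kk}},
\qquad \Theta=\diag(\theta_1,\ldots,\theta_N).
\label{eq:theta}
\end{equation}
To interpret the scale, consider a \emph{marked walk}. At node $k$, it jumps to $j$ at rate $Ka_{jk}$, marks $k$ at rate $\gamma$, and is killed at rate $\gamma\theta_k/r$.

\begin{lemma}
\label{lem:theta}
Equation \eqref{eq:theta} has a unique positive solution $\Theta_r(K)$, with the following properties.
\begin{enumerate}
\item[(i)] Its entries are concave in the edge rates $(Ka_{jk})$, and $\Theta_r(K/B)\succeq\Theta_r(K)/B$ for $B\ge1$.
\item[(ii)] If all edges have weight at least one, then $\theta_k\ge(1-r/p)/(1+\gamma(p-1)/K)$ for every integer $p\in(r,N]$.
\item[(iii)] From every starting node, the expected number of distinct nodes marked before killing is exactly $r$.
\end{enumerate}
\end{lemma}

The \emph{effective rate} at scale $r$ is the eigenvalue
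\[
\Lambda_r(K)=\lmin\bigl(K\mL+\lamb\,\Theta_r(K)\bigr).
\]
It depends on the equation only through $\gamma$ and $\lamb$.

\section{Optimal Placement and Rate Analysis}

\subsection{Achievable Rates}

With a suitable placement, each node can be treated as if it held a fraction of the averaged dissipator $\bar P$.

\begin{theorem}
\label{thm:lower}
Let $\varepsilon\in(0,1)$ and $B=4(160/\varepsilon)^3$, and suppose that $N>B\nu$. For every $K>0$, some placement satisfies
\begin{equation}
M_K^\pi\succeq(1-\varepsilon)\bigl(K\mL\otimes\id+\Theta_{B\nu}(K/B)\otimes\bar P\bigr).
\label{eq:lower}
\end{equation}
If all edges have weight at least one and $N\ge B\nu/\varepsilon$, then
\begin{equation}
\lbest(K)\ge\frac{(1-\varepsilon)^2\,\lamb}{1+B^2\gamma\nu/(\varepsilon K)}.
\label{eq:universal}
\end{equation}
\end{theorem}

Thus a gain of order $\gamma\nu$ suffices on every connected unit-weight graph with enough nodes. Uniqueness of the solution is needed here. With several solutions, a traceless operator supported on the solution space, multiplied by a Fiedler vector, decays at rate $K\lambda_2$ under every placement.

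\subsection{A Rate Limit for All Placements}

The next bound requires no assumption on leverage or conditioning.

\begin{theorem}
\label{thm:upper}
For every placement, every $K>0$, and every $0<r<m/2$,
\begin{equation}
\lams(K,\pi)\le\Bigl(1+\frac{m(1+r)}{(m-2r)^2}\Bigr)
\lmin\Bigl(K\mL+\frac{\gamma}{(m-r)^2}\Theta_r(K)\Bigr).
\label{eq:upper}
\end{equation}
\end{theorem}

Take $\varepsilon=1/2$ in Theorem~\ref{thm:lower} and $r=m/4$ in Theorem~\ref{thm:upper}. With $B_0=4\cdot320^3$, Lemma~\ref{lem:theta}(i) and \eqref{eq:lamb} give
\begin{equation}
\frac{1}{2B_0}\Lambda_{B_0\nu}(K)\le\lbest(K)\le22\chi\,\Lambda_{m/4}(K)
\qquad\text{when }N>B_0\nu.
\label{eq:sandwich}
\end{equation}
For bounded $\chi$, both sides are constant multiples of effective rates at scales proportional to $m$.

\subsection{Sharp Constants for Nearly Isotropic Equations}

Call the equation \emph{$\delta$-isotropic} if all pumping rates are equal and
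\[
\Bigl\|\frac mN\sum_{i=1}^N\Pi_i-I_\cH\Bigr\|\le\delta.
\]
With equal rates, every unit-norm tight frame of $\cH$ is $0$-isotropic. For such equations the prefactors in \eqref{eq:sandwich} can be brought arbitrarily close to one.

\begin{theorem}
\label{thm:sharp}
For every $\varepsilon\in(0,1)$ there is a constant $B$, depending only on $\varepsilon$, with the following property. Suppose that the equation is $B^{-1}$-isotropic, $m\ge B$, and $N>Bm$. Then, on every connected weighted graph and for every $K>0$,
\begin{equation}
(1-\varepsilon)\Lambda_{Bm}(K)\le\lbest(K)\le(1+\varepsilon)\Lambda_{m/B}(K).
\label{eq:sharp}
\end{equation}
\end{theorem}

Whenever a constant change of scale has little effect on $\Lambda_r$, Theorem~\ref{thm:sharp} determines the optimum over all placements to leading order. That optimum is then the same for all isotropic equations with the same $N$, $m$, and $\gamma$.

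\section{Rates and Budgets on Tori}

Consider the unit-weight torus $(\mathbb Z/n\mathbb Z)^D$, with $D$ fixed, $n\ge3$, and $N=n^D$. Define
\[
g_2=\frac{\log m}{4\pi},\qquad
g_D=\int_{[-\pi,\pi]^D}\frac{(2\pi)^{-D}\,d\xi}{2\sum_{s=1}^D(1-\cos\xi_s)}\quad(D\ge3).
\]
In particular, $g_3=0.2527\ldots$ \citep{Watson}. Following the budget criterion of \citet{JRWS}, let $W_{90}^{\rm best}$ be the infimum of the total swap rate needed for $\lams\ge0.9\lamb$. The infimum is over all placements and all nonnegative rates on the edges of the torus.

\begin{proposition}
\label{prop:tori}
(i) On the ring, suppose that $m\ge12$ and $N\ge2B_0\chi m$. Then $\lbest(K)$ lies between two positive multiples of $\lamb\min\{1,K/(\gamma m)\}$, with factors depending only on $\chi$.

(ii) Let $D\ge2$, and consider $\delta$-isotropic equations with $\delta\to0$, $m\to\infty$, and $N/m\to\infty$. Then, uniformly in $K>0$,
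\begin{equation}
\lbest(K)=(1+o(1))\,\frac{K\lamb}{K+\gamma g_D},
\qquad\text{and}\qquad
W_{90}^{\rm best}=(1+o(1))\,9DN\gamma g_D.
\label{eq:tori}
\end{equation}
\end{proposition}

Part (i) shows that the order $\gamma m$ supplied by Theorem~\ref{thm:lower} for well-conditioned equations cannot be improved. Part (ii) places no upper limit on $N$ in terms of $m$. Table~\ref{tab:gain} compares the resulting gains with the earlier guarantee.

\begin{table}[h]
\centering
\caption{Gain for half of the limiting rate, for isotropic equations with $m\to\infty$ and $N/m\to\infty$.}
\label{tab:gain}
\begin{tabular}{lll}
\toprule
Topology & Sufficient for every placement ($2\gamma/\lambda_2$) & Threshold for the best placement\\
\midrule
Ring & order $\gamma N^2$ & order $\gamma m$\\
Torus, $D=2$ & order $\gamma N$ & $(1+o(1))\gamma(\log m)/(4\pi)$\\
Torus, $D\ge3$ & order $\gamma N^{2/D}$ & $(1+o(1))\gamma g_D$\\
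\bottomrule
\end{tabular}
\end{table}

A random placement does not give bounds that are uniform in $N$. Fix $K$, $\gamma$, and $m\ge2$, and let the rows be $N/m$ copies of an orthonormal basis of $\cH$, with equal pumping rates. Suppose that a cube of side $\ell$ contains no copy of $\at_1$, and let $f$ be its Dirichlet ground state. The tuple $Z_k=f_k(\at_1\xt^\dagger+\xt\at_1^\dagger)$ has no dissipation, so $\lams\le KD\pi^2/\ell^2$. Under a uniform placement, any fixed number of disjoint cubes become independent as $N\to\infty$, and each avoids $\at_1$ with limiting probability $(1-1/m)^{\ell^D}$. Hence $\lams\to0$ in probability, while \eqref{eq:universal} keeps $\lbest$ bounded below.

\section{Conclusions}

For well-conditioned and sufficiently overdetermined equations, optimal row placement replaces algebraic connectivity by efficiencies computed at the scale of $m$ nodes. For large nearly isotropic equations, these efficiencies give the exact leading rate and budget on tori of dimension at least two. On a general graph the two scales in \eqref{eq:sharp} remain distinct, and on the ring we obtain only the order of the rate. The placement may depend on the gain, the constants are large, and we give no efficient algorithm for finding it.

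\appendix
\section{Proofs of Main Results}

We rescale time so that $\gamma=1$. Write $\sL=K\mL$, $c_{jk}=Ka_{jk}$, and $\sE(f)=\sum_{\{j,k\}}c_{jk}\|f_j-f_k\|^2$ for a function with values in a Hilbert space. Operator-valued functions use the Hilbert--Schmidt norm. If $\phi$ is real-valued and $U$ takes values in a real Hilbert space, expansion on each edge gives the ground-state identity
\begin{equation}
\sE(\phi U)=\sum_k\phi_k^2\langle U_k,(\sL U)_k\rangle+\sum_{\{j,k\}}c_{jk}(\phi_j-\phi_k)^2\langle U_j,U_k\rangle.
\label{eq:gs}
\end{equation}
For a positive diagonal matrix $V$, the inverse $G=(\sL+V)^{-1}$ is the Green function of the walk killed at rates $V$. It satisfies $0\le G_{jk}\le G_{kk}$ and $GV\one=\one$.

\subsection{Proof of Lemma~\ref{lem:theta}}
\begin{proof}
\emph{Existence and comparison.} The right side of \eqref{eq:theta} is $F_k(\theta)=s_k/(1+s_k)$, where
\[
s_k=\min\{f^\top(\sL+\Theta/r)f:\ f_k=1\}.
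\]
Thus $F$ is nondecreasing, bounded by one, and jointly concave in $(\sL,\theta)$. Moreover, $F(t\theta)>tF(\theta)$ for $0<t<1$. Call $\theta'>0$ a subsolution if $\theta'\le F(\theta')$. For the constant vector $t\one$ we have $1/s_k\le r/(Nt)+1/(K\lambda_2)$, so it is a subsolution for small $t$. Its iterates increase to a fixed point $\theta$.

Given a subsolution $\theta'$, let $t$ be maximal with $t\theta'\le\theta$. If $t<1$, then $\theta\ge F(t\theta')>t\theta'$ in every coordinate, a contradiction. Hence $\theta'\le\theta$, which also proves uniqueness. Convex combinations of solutions are subsolutions for the combined edge rates, and $\theta/B$ is a subsolution for $\sL/B$. This proves (i).

\emph{Weights at least one.} A connected set of $p$ nodes containing $k$ has a node where $|f|\le\|f\|/\sqrt p$. Following a path to that node gives $|f_k|\le\|f\|/\sqrt p+((p-1)\sE(f)/K)^{1/2}$. By Cauchy--Schwarz, $1/s_k\le r/(pt)+(p-1)/K$ at $t\one$. The constant in (ii) is therefore a subsolution.

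\emph{Marked nodes.} Let $G=(\sL+\Theta/r)^{-1}$. Starting from $l$, the probability of marking $k$ before killing is
\[
\bigl[(\sL+\Theta/r+e_ke_k^\top)^{-1}\bigr]_{lk}=\frac{G_{lk}}{1+G_{kk}}=G_{lk}\theta_k.
\]
Summing over $k$ gives $r$.
\end{proof}

\subsection{Selection Lemmas}

The first lemma is a sequential form of the theorem of \citet{MSS}, with the higher-rank extension due to \citet{Cohen}, \citet{Branden}, and Bownik.

\begin{lemma}
\label{lem:select}
Let $X_1,\ldots,X_T\succeq0$ be random matrices adapted to a filtration of a finite probability space. Suppose that $\mathbb E[X_t\mid\mathcal F_{t-1}]\preceq\bar X_t$ for deterministic matrices with $\sum_t\bar X_t\preceq2I$ and $\Tr\bar X_t\le\delta\le1$. Then some outcome satisfies $\sum_tX_t\preceq\sum_t\bar X_t+4\sqrt\delta\,I$.
\end{lemma}

\begin{proof}
For $C_t\succeq0$, let $\mr[C_1,\ldots,C_T]$ be the largest root in $x$ of
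$\prod_t(1-\partial_{z_t})\det(xI+\sum_tz_tC_t)|_{z=0}$.
We use four facts, stated in \citet[Lemmas~2.5--2.7 and Theorem~2.8]{Bownik}.
\begin{enumerate}
\item[(a)] For independent, finitely valued $C_t\succeq0$, some outcome has $\mr[C_1,\ldots,C_T]\le\mr[\mathbb EC_1,\ldots,\mathbb EC_T]$.
\item[(b)] The function $\mr$ is nondecreasing in each argument.
\item[(c)] $\|\sum_tC_t\|\le\mr[C_1,\ldots,C_T]$.
\item[(d)] If $\sum_tC_t\preceq I$ and $\Tr C_t\le u$, then $\mr[C_1,\ldots,C_T]\le(1+\sqrt u)^2$.
\end{enumerate}
Append deterministic terms of trace at most $\delta$ so that $\sum_t\bar X_t=2I$. By (d) and homogeneity, the list $(\bar X_t)$ has $\mr\le2(1+\sqrt{\delta/2})^2\le2+4\sqrt\delta$. Now replace the entries in order. Given the past choices, apply (a) with only entry $t$ random, and then (b). This selects $X_t$ without increasing $\mr$. At the end, apply (c) and subtract the appended terms.
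\end{proof}

To select a permutation, we combine iterated spectral halving \citep{NOU} with Euler splitting of bipartite multigraphs \citep{Gabow}. See \citet{AW} for spectral rounding without the matching constraint.

\begin{lemma}
\label{lem:match}
Let $Y_{ki}\succeq0$ for $1\le k,i\le N$, with $\Tr Y_{ki}\le\delta$ and $\bar Y=N^{-1}\sum_{k,i}Y_{ki}\preceq I$. Then some permutation satisfies $\sum_kY_{k\pi(k)}\succeq\bar Y-80\delta^{1/3}I$.
\end{lemma}

\begin{proof}
We may assume $0<\delta\le80^{-3}$.

\emph{One halving step.} Take a bipartite multigraph of pairs $(k,i)$ with degrees at most an even number $\Delta$. Suppose that $S=\Delta^{-1}\sum_eY_e\preceq2I$. Put $u=\delta/\Delta$ and $\ell=\lceil u^{-1/3}\rceil\le2u^{-1/3}$. Split each vertex into $\Delta/2$ vertices of degree at most two. The components are paths and even cycles.

Divide each component with more than $\ell$ edges into consecutive segments of $\ell$ edges and a shorter remainder. Delete one uniformly random edge from each full segment, independently. By Lemma~\ref{lem:select}, some outcome leaves a normalized sum $S_1$ with
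\[
0\preceq S-S_1\preceq(2/\ell+4\sqrt u)I.
\]
Each remaining component $c$ has at most $3\ell$ edges and splits into two matchings. Let $T_c^0,T_c^1$ be their sums of $2Y_e/\Delta$. For independent fair bits $b_c$, the matrices $T_c^{b_c}\oplus T_c^{1-b_c}$ have trace at most $6\ell u\le1$ and total mean $S_1\oplus S_1$. Apply Lemma~\ref{lem:select}, and keep the matchings indexed by $b_c$. Their sum $S'$ and its complement $2S_1-S'$ are both at most $S_1+4\sqrt{6\ell u}\,I$. The kept multigraph therefore has degrees at most $\Delta/2$ and satisfies
\[
\|S'-S\|\le2/\ell+4\sqrt u+4\sqrt{6\ell u}\le20(\delta/\Delta)^{1/3}.
\]

\emph{Iteration.} Start with $\lfloor\Delta/N\rfloor$ copies of every pair, where $\Delta$ is a power of two with $N/\Delta\le3\delta^{1/3}$. Initially $\bar Y-3\delta^{1/3}I\preceq S\preceq I$. The errors over $\Delta=2,4,\ldots$ sum to less than $77\delta^{1/3}<1$, so the hypothesis $S\preceq2I$ persists. At $\Delta=1$ we have a matching with the required lower bound. Completing it to a permutation adds only positive semidefinite terms.
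\end{proof}

\begin{lemma}
\label{lem:place}
Let $B,\nu>0$, and let $\Theta$ be any positive diagonal matrix with $\theta_k[(\sL+\Theta/\nu)^{-1}]_{kk}\le1/B$ for all $k$. Let $C_1,\ldots,C_N\succeq0$ have mean $\bar C\preceq S$, where $S\succ0$. If $\Tr C_i\le2$ and $\Tr(S^{-1}C_i)\le2\nu$, then some permutation satisfies
\[
\diag(\theta_kC_{\pi(k)})\succeq\Theta\otimes\bar C-\eta(\sL\otimes I+\Theta\otimes S),\qquad\eta=80(4/B)^{1/3}.
\]
\end{lemma}

\begin{proof}
Set $H=\sL\otimes I+\Theta\otimes S$ and $Y_{ki}=\theta_kH^{-1/2}(e_ke_k^\top\otimes C_i)H^{-1/2}$. Then $\bar Y\preceq I$. With $G=(\sL+\Theta/\nu)^{-1}$, every $s>0$ satisfies $(\sL+s\Theta)^{-1}\preceq(1+1/(s\nu))G$. Diagonalizing $S$ gives $H^{-1}\preceq G\otimes(I+S^{-1}/\nu)$. Hence $\Tr Y_{ki}\le4\theta_kG_{kk}\le4/B$, and Lemma~\ref{lem:match} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
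For $\Theta=\Theta_{B\nu}(K/B)$, equation \eqref{eq:theta} reads $1/\theta_k=1+B[(\sL+\Theta/\nu)^{-1}]_{kk}$. Thus $\Theta$ satisfies the hypothesis of Lemma~\ref{lem:place}, and $\eta=\varepsilon/2$.

\emph{Trace conditions.} Let $R_i$ be the rank-one operator on $\cV_0$ whose form is the second term of \eqref{eq:form}. On the direct sum of $\cH$ and the complexification of $\cV_0$, set
\[
C_i=\gamma_i\Pi_i\oplus R_i,\qquad S=(Q/N)\oplus\bar P.
\]
Then $\bar C\preceq S$ and $\Tr C_i\le2$. The definition of $\nu$ gives $\gamma_i\Pi_i\preceq\nu Q/N$, and therefore
\[
\langle Z,R_i(Z)\rangle\le\gamma_i\|Z\at_i\|^2\le\frac\nu N\Tr(ZQZ)\le\nu\langle Z,\bar P(Z)\rangle.
\]
Both blocks of $C_i$ have rank one, so $\Tr(S^{-1}C_i)\le2\nu$.

\emph{Operator bound.} Take the permutation from Lemma~\ref{lem:place}, and let $\bZ\in\cV_0^N$. Apply the first block to each column of $(I_\cH Z_k)_k$ and the second block to $\bZ$. Adding the results, and using \eqref{eq:form} and $\theta_k\le1$, gives
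\[
\sum_k\langle Z_k,P_{\pi(k)}(Z_k)\rangle\ge(1-2\eta)\sum_k\theta_k\langle Z_k,\bar P(Z_k)\rangle-2\eta\,\sE(\bZ).
\]
Adding $\sE(\bZ)$ proves \eqref{eq:lower}. Lemma~\ref{lem:theta}(ii), at gain $K/B$ with $p=\lceil B\nu/\varepsilon\rceil$, gives \eqref{eq:universal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Relabel the rows so that $\pi$ is the identity. For Hermitian operators on $\cH$, let $\cC_k(Y)=(I_\cH-\Pi_k)Y(I_\cH-\Pi_k)$.

\emph{A matrix corrector.} Run the marked walk at scale $r$. Let $T$ be the product of the projectors $I_\cH-\Pi_j$ at its marks, with later marks on the left. Put $U_k=\mathbb E_k[T^\dagger T]$. Then $0\preceq U_k\preceq I_\cH$, and conditioning on the first event gives
\begin{equation}
(\sL U)_k+U_k-\cC_k(U_k)=\frac{\theta_k}{r}(I_\cH-U_k).
\label{eq:corrector}
\end{equation}
The positive contraction $I_\cH-T^\dagger T$ vanishes on vectors orthogonal to all marked rows. Its trace is therefore at most the number of distinct marked nodes. By Lemma~\ref{lem:theta}(iii),
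\[
\Tr U_k=m-r+v_k,\qquad0\le v_k\le r.
\]
Since $\Tr(U_k-\cC_k(U_k))\ge0$, taking traces in \eqref{eq:corrector} gives $(\sL v)_k\le\theta_k$.

\emph{Trial tuple.} For a nonzero $\psi\in\mathbb R^N$, set
\[
\phi_k=\frac{\psi_k}{\Tr U_k},\qquad Y_k=\phi_kU_k,\qquad Z_k=Y_k-\psi_k\xt\xt^\dagger,\qquad s=\sum_k\theta_k\phi_k^2.
\]
Then $Z_k\in\cV_0$ and $\|\bZ\|_2^2\ge(1+1/m)\|\psi\|^2$. We also have
\[
\langle Y_k,Y_k-\cC_k(Y_k)\rangle=2\|Y_k\at_k\|^2-(\at_k^\dagger Y_k\at_k)^2\ge\|Y_k\at_k\|^2.
\]
Use \eqref{eq:form}, followed by \eqref{eq:gs} and \eqref{eq:corrector}. The bounds $\langle U_k,I_\cH-U_k\rangle\le r$ and $\langle U_j,U_k\rangle\le m$ give
\begin{equation}
\frac{\langle\bZ,M_K^\pi(\bZ)\rangle}{1+1/m}
\le\sE(\psi)+\sE(Y)+\sum_k\langle Y_k,Y_k-\cC_k(Y_k)\rangle
\le\sE(\psi)+s+m\sE(\phi).
\label{eq:trial}
\end{equation}

\emph{Normalization error.} Identity \eqref{eq:gs} gives $\sE(\phi v)\le rs+r^2\sE(\phi)$. Since $(m-r)\phi=\psi-\phi v$, the triangle and Cauchy--Schwarz inequalities yield
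\[
(m-2r)\sE(\phi)^{1/2}\le\sE(\psi)^{1/2}+(rs)^{1/2}\le\bigl((1+r)(\sE(\psi)+s)\bigr)^{1/2}.
\]
Insert this in \eqref{eq:trial}, use $s\le\psi^\top\Theta\psi/(m-r)^2$, and minimize over $\psi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} with $r=m/B$, together with \eqref{eq:lamb} and $\chi\le(1-1/B)^{-1}$.

For the lower bound, we reserve a few rows to damp all directions and arrange the others to have small weighted overlaps. Set
\[
\alpha=\frac{\varepsilon}{12},\quad B'=4\Bigl(\frac{640}{\alpha}\Bigr)^3,\quad B_1=\frac{4B'}{\alpha},\quad
\kappa=\frac{5B_1}{\alpha},\quad\sigma=\frac\alpha\kappa,\quad B_2=\frac{64}{\sigma^4},
\]
and take $B$ sufficiently large in terms of these constants. Write
\[
\Theta=\Theta_{Bm}(K),\qquad J=\Theta+m^2\sL,\qquad\sJ(\psi)=\psi^\top J\psi,\qquad\Lambda=\lmin(J)/m^2.
\]
By \eqref{eq:lamb}, $\Lambda\ge\Lambda_{Bm}(K)$. It suffices to find a placement with rate at least $(1-12\alpha)\Lambda$.

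\emph{Grouping the rows.} Let $q=\lfloor N/(B_2m)\rfloor\ge1/\alpha$ and $n_0=N/q\in[B_2m,2B_2m]$. Apply Lemma~\ref{lem:select} to $X_i=(m/n_0)e_{t_i}e_{t_i}^\top\otimes\Pi_i$, with independent uniform labels $t_i\in\{1,\ldots,q\}$. Since $1/B+4B_2^{-1/2}\le\sigma^2$, we obtain $q$ groups, each satisfying
\[
\sum_{i\text{ in the group}}\Pi_i\preceq(1+\sigma^2)\frac{n_0}{m}I_\cH.
\]
Taking traces bounds every group size by $(1+\sigma^2)n_0$. The mean size is $n_0$, so at most $\sigma q$ groups have size below $(1-\sigma)n_0$. Reserve $\lceil\alpha q\rceil$ groups, including these small ones, and call the other groups and their rows \emph{active}. At most $4\alpha N$ rows are reserved. Subtracting the active groups from the total gives the first bound below, and the size bound gives the second:
\begin{equation}
\frac1N\sum_{i\text{ reserved}}\Pi_i\succeq\frac{\alpha}{2m}I_\cH,
\qquad
\bar\Pi_t\preceq\frac{1+3\sigma}{m}I_\cH.
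\label{eq:groups}
\end{equation}
Here $\bar\Pi_t$ is the mean projector of an active group $t$.

\emph{Placing the reserved rows.} On $\cH\oplus\mathbb C$, let $C_i=\Pi_i\oplus0$ for reserved rows and $C_i=0\oplus1$ for active rows. Apply Lemma~\ref{lem:place} with $S=(2I_\cH/m)\oplus1$ and with $(\Theta/B',B',m)$ in place of $(\Theta,B,\nu)$. Its hypothesis follows from \eqref{eq:theta} and $B'\le B$, and $\eta=\alpha/8$. Keep the reserved rows where this permutation puts them, and let $\cA$ be the set of other nodes. With $V=\Theta/(B_1m)$, the two blocks give
\begin{align}
\sum_{k\notin\cA}|\at_{\pi(k)}^\dagger f_k|^2+\alpha\sE(f)&\ge\langle f,Vf\rangle
&&(f\in\cH^N),\label{eq:reserved}\\
\sum_{k\in\cA}\theta_k\psi_k^2&\ge\psi^\top\Theta\psi-5\alpha\sJ(\psi)
&&(\psi\in\mathbb R^N).\label{eq:active}
\end{align}
The second bound uses $m^2\ge B'$. Neither bound depends on how the active rows are arranged within $\cA$.

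\emph{Green function estimates.} Let $H=\sL+V$, so that $H\succeq\Lambda I$. Define
\[
G=(H+\Lambda I)^{-1},\qquad h=\Lambda G\one,\qquad\widehat G=G+\frac{4\Lambda}{\alpha}G^2,\qquad b_{jk}=\theta_j\theta_k\widehat G_{jk}\ge0.
\]
For $s\ge\Lambda$ we have $s-(1-\alpha)\Lambda\ge\alpha(s+\Lambda)/2$. The spectral theorem therefore gives
\begin{equation}
(H-(1-\alpha)\Lambda I)^{-1}\preceq\widehat G.
\label{eq:resolvent}
\end{equation}
Since $GV\one+h=\one$, we have $0\le h\le\one$ and $G\theta\le B_1m\one$. Also, $\Lambda(G^2)_{kk}\le G_{kk}h_k$, while \eqref{eq:theta} and $B_1\le B$ give $\theta_k(1+G_{kk})\le1$. Consequently,
\begin{equation}
\sum_jb_{jk}\le\kappa m\theta_k,\qquad\theta_k^2+b_{kk}\le\theta_k+\frac4\alpha\theta_kh_k.
\label{eq:rowsum}
\end{equation}
Next, $Hh=\Lambda(\one-h)$. Applying \eqref{eq:gs} to $\sE(\psi h)\ge0$ gives
$\sum_kV_{kk}h_k^2\psi_k^2\le\Lambda\|\psi\|^2+\sE(\psi)\le2\sJ(\psi)/m^2$.
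By Cauchy--Schwarz,
\begin{equation}
\sum_k\theta_kh_k\psi_k^2\le\sqrt{2B_1/m}\;\sJ(\psi).
\label{eq:h}
\end{equation}
For $V'=V+\Lambda I$, the identity $GV'\one=\one$ gives
\[
\frac12\sum_{j,k}V'_{jj}G_{jk}V'_{kk}(\psi_j-\psi_k)^2
=\min_f\bigl\{\sE(f)+(f-\psi)^\top V'(f-\psi)\bigr\}\le\sE(\psi).
\]
Use this for the term $G$ in $\widehat G$. For the term $G^2$, use $(\psi_j-\psi_k)^2\le2\psi_j^2+2\psi_k^2$ and $\Lambda G^2\theta\le B_1mh$. With \eqref{eq:h} and $m\ge B$, we obtain
\begin{equation}
\frac1{2m}\sum_{j,k}b_{jk}(\psi_j-\psi_k)^2+\frac4\alpha\sum_k\theta_kh_k\psi_k^2
\le\Bigl(\frac{B_1^2}{m}+\frac{8B_1+4}{\alpha}\sqrt{\frac{2B_1}{m}}\Bigr)\sJ(\psi)\le\alpha\sJ(\psi).
\label{eq:small}
\end{equation}

\emph{Placing the active rows.} Order $\cA$ so that $\theta_j\ge\theta_k$ for $j<k$. Cut it into consecutive blocks $\cA_t$ whose sizes are those of the active groups. Assign group $t$ to $\cA_t$ by a uniform bijection, independently for each $t$, and put $\omega_{jk}=\Tr(\Pi_{\pi(j)}\Pi_{\pi(k)})$.

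Let $k\in\cA_t$ and $j<k$. Given the earlier blocks, the mean of $\omega_{jk}$ is at most $(1+3\sigma)/m$ by \eqref{eq:groups}. Indeed, it equals $\Tr(\Pi_{\pi(j)}\bar\Pi_t)$ when $j$ lies in an earlier block, and it is at most $\Tr\bar\Pi_t^2$ when $j\in\cA_t$. Define
\[
X_t=\frac1\kappa J^{-1/2}\Bigl[\sum_{k\in\cA_t}\ \sum_{j\in\cA,\ j<k}b_{jk}\omega_{jk}(e_je_j^\top+e_ke_k^\top)\Bigr]J^{-1/2},
\]
and let $\bar X_t$ be the same expression with $(1+3\sigma)/m$ in place of $\omega_{jk}$. By \eqref{eq:rowsum}, $\sum_t\bar X_t\preceq2I$. Since $J\succeq\Theta+Bm\sL$, equation \eqref{eq:theta} and the ordering give
\[
(J^{-1})_{jj}\le\frac1{Bm\theta_j}\le\frac1{Bm\theta_k}\qquad(j\le k).
\]
Hence $\Tr\bar X_t\le4|\cA_t|/(Bm)\le16B_2/B$. Lemma~\ref{lem:select} and \eqref{eq:rowsum} yield a placement such that, for all $\psi$,
\[
\sum_{j<k\text{ in }\cA}b_{jk}\Bigl(\omega_{jk}-\frac1m\Bigr)(\psi_j^2+\psi_k^2)
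\le\bigl(3\sigma\kappa+16\kappa\sqrt{B_2/B}\bigr)\sJ(\psi)\le4\alpha\sJ(\psi).
\]
Fix this placement. Since $2\psi_j\psi_k=\psi_j^2+\psi_k^2-(\psi_j-\psi_k)^2$ and $\omega_{jk}\ge0$,
\begin{equation}
\Xi(\psi):=\sum_{j\ne k\text{ in }\cA}b_{jk}\Bigl(\omega_{jk}-\frac1m\Bigr)\psi_j\psi_k
\le4\alpha\sJ(\psi)+\frac1{2m}\sum_{j,k}b_{jk}(\psi_j-\psi_k)^2.
\label{eq:xi}
\end{equation}

\emph{Rate bound.} Decompose an arbitrary $\bZ\in\cV_0^N$ as
\[
Z_k=Y_k+\psi_k\Bigl(\frac{I_\cH}{m}-\xt\xt^\dagger\Bigr)+u_k\xt^\dagger+\xt u_k^\dagger,
\]
where $Y_k$ is traceless Hermitian on $\cH$ and $u_k\in\cH$. Then
\begin{equation}
\|\bZ\|_2^2=\|Y\|_2^2+(1+1/m)\|\psi\|^2+2\|u\|^2.
\label{eq:norm}
\end{equation}
Put $\Pi_k^0=\Pi_{\pi(k)}-I_\cH/m$ and $y_k=\Tr(\Pi_{\pi(k)}Z_k)=\psi_k/m+\langle\Pi_k^0,Y_k\rangle$. At an active node, \eqref{eq:form} is at least $y_k^2$. At the reserved nodes, apply \eqref{eq:reserved} to $u$ and to the columns of $Y+\psi I_\cH/m$. Since $\sL+V/2\succeq\Lambda I$ for $m\ge2B_1$, this gives
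\begin{equation}
(1+\alpha)\langle\bZ,M_K^\pi(\bZ)\rangle\ge2\Lambda\|u\|^2+\sE(\psi)+\langle Y,HY\rangle+\sum_{k\in\cA}y_k^2.
\label{eq:split}
\end{equation}
Let $\beta_k=\theta_k\psi_k/m$ on $\cA$ and $\beta_k=0$ elsewhere, and set $F_k=\beta_k\Pi_k^0$. We use $y_k^2\ge2\beta_ky_k-\beta_k^2$. Completing the square and applying \eqref{eq:resolvent} gives
\[
\langle Y,HY\rangle+2\langle F,Y\rangle\ge(1-\alpha)\Lambda\|Y\|_2^2-\langle F,\widehat GF\rangle.
\]
Since $\langle\Pi_j^0,\Pi_k^0\rangle=\omega_{jk}-1/m$, we have $m^2\langle F,\widehat GF\rangle\le\sum_{k\in\cA}b_{kk}\psi_k^2+\Xi(\psi)$. The last three terms of \eqref{eq:split} are therefore at least
\[
(1-\alpha)\Lambda\|Y\|_2^2+\frac1{m^2}\Bigl[m^2\sE(\psi)+\sum_{k\in\cA}(2\theta_k-\theta_k^2-b_{kk})\psi_k^2-\Xi(\psi)\Bigr].
\]
By \eqref{eq:rowsum}, \eqref{eq:active}, \eqref{eq:xi}, and \eqref{eq:small}, the bracket is at least $(1-10\alpha)\sJ(\psi)\ge(1-10\alpha)m^2\Lambda\|\psi\|^2$. Comparison with \eqref{eq:norm} gives
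\[
\lams(K,\pi)\ge\frac{(1-10\alpha)\Lambda}{(1+\alpha)(1+1/m)}\ge(1-12\alpha)\Lambda.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tori}}
\begin{proof}
\emph{Scalar equation.} By uniqueness and translation invariance, $\Theta_r(K)=\theta I$ and $\Lambda_r(K)=\theta\lamb$. Let $g(w)=[(\mL+wI)^{-1}]_{kk}$ and $y=K/\theta$. Equation \eqref{eq:theta} becomes
\begin{equation}
y=K+g(w),\qquad w=\frac1{ry}.
\label{eq:scalar}
\end{equation}
Since $g(w)\ge1/(2D+w)$, we have $w\le2D/(r-1)$ for $r>1$, uniformly in $K$.

Let $p_t$ and $p_t^{(n)}$ be the return probabilities of the walks with unit edge rates on $\mathbb Z$ and on the $n$-cycle. Then $g(w)=\int_0^\infty e^{-wt}(p_t^{(n)})^Ddt$. Define $g_\infty(w)$ in the same way using $p_t$. The covering map and the Fourier formula give $p_t\le p_t^{(n)}\le p_t+1/n$. We also have $p_t=O((1+t)^{-1/2})$, and $(p_t^{(n)})^D-1/N=O(N^{-1}e^{-t/n^2})$ for $t\ge n^2$. Splitting the integral at $n^2$ gives
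\begin{equation}
g_\infty(w)\le g(w)\le g_\infty(w)+\frac1{Nw}+\zeta_n,
\label{eq:green}
\end{equation}
where $\zeta_n=O(1)$ for $D=2$ and $\zeta_n=o(1)$ for $D\ge3$. The lower bound also holds for $D=1$.

\emph{Ring.} The lower bound in (i) is \eqref{eq:universal} with $\varepsilon=1/2$. For the upper bound, take $r=m/4\ge3$, so that $w\le1$. Since $g_\infty(w)=(w(w+4))^{-1/2}$, equation \eqref{eq:scalar} gives $y^2\ge1/(5w)=ry/5$. Hence $\theta\le\min\{1,20K/m\}$, and \eqref{eq:sandwich} applies.

\emph{Higher dimensions.} Fix $\varepsilon$, and let $r$ be either scale in \eqref{eq:sharp}. Then $r\to\infty$, $r/N\to0$, and $w\to0$ uniformly in $K$. Equations \eqref{eq:scalar} and \eqref{eq:green} give
\[
K+g_\infty(w)\le y\le K+g_\infty(w)+\frac rNy+\zeta_n.
\]
For $D\ge3$, we have $g_\infty(w)\to g_D$. For $D=2$, the expansion $p_t^2=(4\pi t)^{-1}+O(t^{-2})$ gives $g_\infty(w)=(\log r+\log y)/(4\pi)+O(1)$. In that case $y\to\infty$, so $\log y=o(y)$. In both cases $y=(1+o(1))(K+g_D)$ uniformly in $K$. Letting $\varepsilon\to0$ in Theorem~\ref{thm:sharp} proves the rate formula.

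\emph{Budget.} By Lemma~\ref{lem:theta}(i), the right side of \eqref{eq:upper} is concave in the positive edge rates. It is invariant under graph automorphisms, which act transitively on the edges. At total budget $W$ it is therefore largest for the uniform rates $K=W/(DN)$. The resulting bound on $\lams$ extends to nonnegative rates by continuity. Thus the best rate over placements and allocations is $(1+o(1))\lamb/(1+DNg_D/W)$, uniformly in $W$. Setting this equal to $0.9\lamb$ and restoring $\gamma$ completes \eqref{eq:tori}.
\end{proof}

\end{document}
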